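# Sharp Rank Dependence and Critical Batch Size of Muon at Every Newton–Schulz Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Naganuma and Iiduka (2025) bounded the gradient norm of Muon under the assumption that its momentum is orthogonalized exactly. For matrices of rank $r$, their bound gives $O(r^2\epsilon^{-4})$ stochastic gradients to reach an $\epsilon$-stationary point. We remove that assumption and determine the true dependence on $r$ for every number of Newton–Schulz steps. Let $K$ be the slope at zero of the composed Newton–Schulz polynomial. In the Frobenius norm, the factor $r^2$ becomes $\min\{K^2,K\sqrt r,r^2\}$; the best earlier factor we know is $\min\{K^4,r^2\}$. We prove a matching lower bound for every constant learning rate, momentum and batch size. In particular, $O(\log r)$ Newton–Schulz steps achieve $r^{3/2}$, whereas exact orthogonalization requires $r^2$. In the nuclear norm, we determine the number of steps at every batch size, and hence the critical batch size, up to absolute constants.

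## 1 Introduction

Muon (Jordan et al., 2024) trains a weight matrix by flattening the singular values of its momentum. In the idealized method, every nonzero singular value is replaced by one. Implementations instead divide the momentum by its Frobenius norm and apply a polynomial a few times, which leaves the smallest singular values far below one.

Sato et al. (2025) analyzed the idealized method, with and without Nesterov momentum. Consider an $L$-smooth loss with initial gap $\Delta$ and gradient variance $\sigma^2$. Apart from an initialization term, their Theorem 3.1 gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\lesssim \frac{\Delta}{\eta T}+\sqrt{\frac{(1-\beta)r\sigma^2}{b}}+\frac{Lr\eta}{1-\beta}, \tag{1}
$$

where $\eta$ is the learning rate, $\beta$ the momentum and $b$ the batch size. After tuning, the stochastic first-order oracle (SFO) complexity $Tb$ is $O(r^2L\Delta\sigma^2/\epsilon^4)$.

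Wang et al. (2026) and Peng et al. (2026) later treated the implemented polynomial directly. Their Frobenius-norm bounds depend on the *gain* $K$, the slope of the composed polynomial at zero. Tracking this constant gives the factor $\min\{K^4,r^2\}$. The usual five steps have $K\approx485$, so this factor is still $r^2$ for all $r\le 235{,}000$.

This paper makes three contributions.

- **A better convergence bound.** Theorem 3.2 reduces the Frobenius-norm factor to $K\min\{K,\sqrt r\}$ for the best iterate. Theorem 3.1 gives a nuclear-norm bound at every depth. Both concern the unmodified algorithm, allow Nesterov momentum and small weight decay, and assume nothing about the smallest singular value.

- **Matching lower bounds.** Theorem 4.1 shows that the SFO complexity of tuned Muon is $L\Delta\sigma^2/\epsilon^4$ times the following factor, up to absolute constants.

| Gain | $K\le\sqrt r$ | $\sqrt r\le K\le r$ | $r\le K\le r^{3/2}$ | $K\ge r^{3/2}$, or exact |
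|---|---|---|---|---|
| Frobenius norm | $K^2$ | $K\sqrt r$ | $K\sqrt r$ | $r^2$ |
| Nuclear norm | $r^2\sqrt K$ | $r^2\sqrt{r/K}$ | $r^2$ | $r^2$ |

- **The critical batch size.** In the nuclear norm it is of order $r\sigma^2/\epsilon^2$ at every depth (Corollary 4.1). This follows from two-sided bounds on the number of steps.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_*$ for the nuclear norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. Put

$$
\alpha:=1-\beta,\qquad \sigma_b^2:=\sigma^2/b,\qquad G_t:=\nabla f(W_t).
$$

Let $\widetilde G_t$ be the average of $b$ fresh independent stochastic gradients at $W_t$. The expectation $\mathbb E_t$ conditions on all samples drawn before step $t$.

Given $\phi:[0,1]\to\mathbb R$ and a matrix $X\ne0$ with compact SVD $U\operatorname{diag}(s_i)V^\top$, define

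$$
\mathsf O(X):=U\operatorname{diag}\big(\phi(s_i/\|X\|)\big)V^\top,\qquad \mathsf O(0):=0 .
$$

**Algorithm 1 (Muon).** Fix $\eta>0$, $\beta\in[0,1)$, $\lambda\ge0$, $W_0\in\mathbb R^{m\times n}$ and $M_{-1}=0$. For $t=0,\dots,T-1$:

1. $M_t=\beta M_{t-1}+\alpha\widetilde G_t$.
2. $C_t=\beta M_t+\alpha\widetilde G_t$ with Nesterov momentum, and $C_t=M_t$ without it.
3. $O_t=\mathsf O(C_t)$ and $W_{t+1}=(1-\eta\lambda)W_t-\eta O_t$.

Let $r\ge1$ be a deterministic integer bounding the ranks of all $C_t$ and $G_t$. One may always take $r=\min\{m,n\}$.

### 2.2 Assumptions

The first two assumptions are those of Sato et al. (2025), with the initial gap made explicit.

**Assumption 2.1.** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$, and $f(W_0)-\inf f\le\Delta$.

**Assumption 2.2.** The stochastic gradient $\mathsf G_\xi(W)$ is unbiased, and $\mathbb E\|\mathsf G_\xi(W)-\nabla f(W)\|^2\le\sigma^2$.

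The third replaces exact orthogonalization.

**Assumption 2.3.** We have $\phi(0)=0$, and for some gain $K\in[1,\infty]$,

$$
\tfrac12\min\{Kx,1\}\le\phi(x)\le2\min\{Kx,1\}\qquad(0<x\le1).
$$

If $K<\infty$, then $\phi$ is $2K$-Lipschitz.

Exact orthogonalization has $K=\infty$. Running $k$ Newton–Schulz steps with a polynomial $p$ gives $\phi=p^{\circ k}$. Lemma A.1 verifies Assumption 2.3 with $K=p'(0)^k$, for every $k$, for the implemented quintic

$$
p(x)=3.4445x-4.7750x^3+2.0315x^5
$$

and for the classical cubic and quintic. Throughout, we use

$$
\kappa:=\min\{K,r\},\qquad \rho:=\min\{K,\sqrt r\},\qquad\text{so that}\quad 1\le\sqrt\kappa\le\rho\le\kappa .
$$

## 3 Analysis of Muon's convergence

We allow any weight decay satisfying

$$
\lambda\,(\|W_0\|+2\eta\rho T)\le 1/16. \tag{2}
$$

Up to constants, this is the condition of Wang et al. (2026). Some restriction is necessary, as Apte (2026) observed. For $f(w)=\frac12(w-2/\lambda)^2$, $w_0=0$ and $\eta\lambda\le1$, exact Muon stays in $|w|\le1/\lambda$, where $|f'|\ge1/\lambda$. Thus the constant-decay statement of Sato et al. (2025, Theorem 3.2) does not hold as written.

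The proofs for this section are in Appendix B.

### 3.1 Convergence in the nuclear norm

**Theorem 3.1.** Suppose Assumptions 2.1–2.3 and (2) hold. Then, with or without Nesterov momentum,

$$
\mathbb E\min_{t<T}\|\nabla f(W_t)\|_*\lesssim\sqrt{\frac r\kappa}\,\frac{\Delta}{\eta T}+\sqrt{\frac{(1-\beta)r\sigma^2}{b}}+\frac{L\rho\sqrt r\,\eta}{1-\beta}.
$$

For $K\ge r$, the right-hand side is that of (1). The implemented quintic reaches this gain after $\lceil\log r/\log3.4445\rceil$ steps, although its iterates do not converge to the polar factor.

### 3.2 Convergence in the Frobenius norm

**Theorem 3.2.** Suppose Assumptions 2.1–2.3 and (2) hold with $K<\infty$. Then, with or without Nesterov momentum,

$$
\mathbb E\min_{t<T}\|\nabla f(W_t)\|\lesssim\frac{\Delta}{\eta T}+\sqrt{\frac{(1-\beta)K\sigma^2}{b}}+\Big(1+\sqrt{(1-\beta)K}\Big)\frac{L\rho\,\eta}{1-\beta}.
$$

**Interpretation of the rate.** Take $K\asymp r$ and $1-\beta\le1/K$. The first two terms agree with (1), while the last has $\sqrt r$ in place of $r$. The learning rate can therefore be $\sqrt r$ times larger, and the SFO factor falls from $r^2$ to $r^{3/2}$.

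**Source of the improvement.** The usual proof bounds $\langle C_t-G_t,O_t\rangle$ by a product of norms at every step. We show that most of this term telescopes. Once $\|X\|$ is not too small, $\mathsf O(X)$ is the gradient of a smooth potential plus a radial remainder, and the descent term absorbs that remainder. Smoothness of the potential requires $K<\infty$.

### 3.3 Averaged guarantees

The two theorems concern the best iterate, which determines the time needed to reach a threshold. The averaged bound (1) also extends to finite depth. If the update is rescaled, it holds in a stronger norm.

**Proposition 3.1.** Suppose Assumptions 2.1–2.3 hold and $\lambda=0$. Suppose either that $K\ge r$, or that each nonzero $O_t$ is rescaled to Frobenius norm $\sqrt r$. Then

$$
\frac1T\sum_{t<T}\mathbb E\max\Big\{\|G_t\|_*,\sqrt{\tfrac r\kappa}\,\|G_t\|\Big\}\lesssim\frac\Delta{\eta T}+\frac{\sqrt r\,\|G_0\|}{(1-\beta)T}+\sqrt{\frac{(1-\beta)r\sigma^2}b}+\frac{Lr\eta}{1-\beta}.
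$$

## 4 Analysis of Muon's critical batch size

### 4.1 Batch size and the number of steps

Fix $L,\Delta,\sigma>0$, an integer $r\ge2$, a map $\phi$ satisfying Assumption 2.3, and either momentum variant. Let $\lambda=0$. A *problem* is a loss, an initial point and an oracle on $\mathbb R^{m\times r}$, for any $m$, satisfying Assumptions 2.1 and 2.2.

At batch size $b$, call $(\eta,\beta,T)$ *successful* if, on every problem, with probability at least $2/3$ some $t<T$ has gradient norm below $\epsilon$. Let $T_b^{\rm nuc}$ and $T_b^{\rm F}$ be the least $T$ in a successful triple for the nuclear and Frobenius norms, respectively.

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following properties.

(i) If $\epsilon^2\le c_0L\Delta$, then for every $b$,

$$
T_b^{\rm nuc}\asymp\frac{\rho}{\sqrt\kappa}\cdot\frac{rL\Delta}{\epsilon^2}\Big(1+\frac{r\sigma^2}{b\epsilon^2}\Big).
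$$

(ii) If $r\epsilon^2\le c_0L\Delta$, then for every $b$,

$$
b\,T_b^{\rm F}\gtrsim\min\{K^2,K\sqrt r,r^2\}\,\frac{L\Delta\sigma^2}{\epsilon^4}.
$$

The reverse inequality holds for every $b\le\sigma^2/\epsilon^2$.

The proof is in Appendix C.

**Interpretation of the role of depth.** For exact orthogonalization, the complexity implied by (1) cannot be improved, even for the best iterate in the Frobenius norm. A gain $K\asymp r$ keeps the same nuclear-norm complexity and saves a factor $\sqrt r$ in the Frobenius norm.

The five-step quintic lies in the regime $K\sqrt r$ for $62\le r\le235{,}000$. At $r=4096$, for example, $K\sqrt r\approx3.1\times10^4$ and $r^2\approx1.7\times10^7$. This comparison ignores absolute constants.

### 4.2 Existence of a critical batch size

Multiplying Theorem 4.1(i) by $b$ gives the following.

**Corollary 4.1.** If $\epsilon^2\le c_0L\Delta$, then

$$
b\,T_b^{\rm nuc}\asymp\frac\rho{\sqrt\kappa}\cdot\frac{rL\Delta}{\epsilon^2}\,(b+b^\star),\qquad b^\star:=\frac{r\sigma^2}{\epsilon^2}.
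$$

Below $b^\star$, the SFO complexity is within a constant factor of its minimum. Above $b^\star$, it grows linearly in $b$. The order of this threshold depends on neither the depth nor Nesterov momentum. Here $\beta$ is tuned for each $b$, whereas Sato et al. (2025) fix $\beta$ and minimize an upper bound.

## 5 Related Works

The descent-and-tracking analysis of normalized momentum is due to Cutkosky and Mehta (2020). Li and Hong (2025), Shen et al. (2025) and Sato et al. (2025) developed it for exact Muon. Kim and Oh (2026) and Choudhury et al. (2026) control Newton–Schulz steps through the quality of the polar approximation.

The closest works are Wang et al. (2026) and Peng et al. (2026). They establish the estimates $\langle X,\mathsf O(X)\rangle\gtrsim\|X\|$ and $\|\mathsf O(X)\|\lesssim\rho$ used below. Peng et al. also prove the inequality in Lemma A.2(c) and the resulting Frobenius angle bound. They point out that tracking bounds at fixed times do not transfer to a stopping time, and do not pursue that route. Table 1 compares the rates.

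**Table 1.** The factor multiplying $L\Delta\sigma^2/\epsilon^4$ for one matrix. Earlier bounds concern the average gradient norm, and their dependence on $K$ is read from their statements and proofs. A dagger marks conversion by $\|X\|_*\le\sqrt r\|X\|$.

| Work | Orthogonalization | Frobenius | Nuclear |
|---|---|---|---|
| Shen et al.; Sato et al. | exact | $O(r^2)$ | $O(r^2)$ |
| Peng et al. | Newton–Schulz | $O(K^4)$ | $O(r^2K^4)^\dagger$ |
| Wang et al. | Newton–Schulz | $O(\min\{K^4,r^2\})$ | $O(r^2\rho^4)^\dagger$ |
| Theorem 4.1 | both | $\Theta(\min\{K^2,K\sqrt r,r^2\})$ | $\Theta(r^2\rho/\sqrt\kappa)$ |

Using a potential of the momentum is the idea behind the Lion-$\mathcal K$ Lyapunov function (Chen et al., 2024). Li and Tsuchiya (2026) exploit the smoothness of finite Newton–Schulz maps for nonsmooth losses, with a fixed normalization. Theorem 3.2 handles normalization by $\|C_t\|$, under which the update is generally not a gradient field.

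Realizing prescribed trajectories by interpolation, and placing noise in fresh coordinates, follow Drori and Shamir (2020). Skewed noise is a familiar obstruction for normalized methods (Karimireddy et al., 2019; Cutkosky and Mehta, 2020; Do et al., 2026). Xie et al. (2025) give dimension-dependent lower bounds for sign descent with momentum. Zhang and Lin (2026) and Tao et al. (2026) study complexity under assumptions in spectral geometry.

## 6 Conclusion

We determined how rank and Newton–Schulz depth jointly govern the SFO complexity of Muon. At logarithmic depth, the implemented iteration is as efficient as exact orthogonalization in the nuclear norm and polynomially more efficient in the Frobenius norm.

The analysis covers one matrix, constant hyperparameters and normalization without a numerical stabilizer. The improved Frobenius bound for the unmodified algorithm concerns the best iterate. The lower bounds assume $\lambda=0$, and one construction (Lemma C.5) uses very tall matrices. For $K\le r$, Theorem 4.1(ii) needs only $r+1$ rows.

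## A Tools for the Proofs

**Lemma A.1.** Let $p$ be the implemented quintic, $(3x-x^3)/2$, or $(15x-10x^3+3x^5)/8$. Then $\phi=p^{\circ k}$ satisfies Assumption 2.3 with $K=p'(0)^k$.

*Proof.* Let $x_j=p^{\circ j}(x)$, and consider first the implemented quintic. Its critical points in $I=[0,1.21]$ are $0.554\ldots$ and $1.050\ldots$, with values $1.202\ldots$ and $0.681\ldots$. Checking the endpoints shows that $I$ and $[1/2,1.21]$ are both invariant. Since $p(x)\le p'(0)x$ on $I$, the upper bound on $\phi$ follows.

On $[0,1/2]$ we have $p(x)\ge p'(0)x(1-1.4x^2)\ge2x$. If $x_k<1/2$, then $x_j\le2^{j-k-1}$ for all $j\le k$, and

$$
x_k\ge Kx\Big(1-1.4\sum_{j<k}x_j^2\Big)\ge Kx/2 .
$$

This proves the lower bound.

On $[0,1.18]$ we have $|p'|\le p'(0)$. On $[1.18,1.21]$ we have $|p'|\le4.3$, and the next iterate lies in $[0.86,0.98]$, where $|p'|\le1.61$. Since $4.3\cdot1.61<p'(0)^2$, the chain rule gives $|\phi'|\le2K$.

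The two classical polynomials preserve $[0,1]$ and $[1/2,1]$, and satisfy $0\le p'\le p'(0)$ on $[0,1]$. On $[0,1/2]$ they satisfy $p(x)\ge p'(0)x(1-2x^2/3)\ge5x/4$. The same argument applies. ∎

**Lemma A.2.** Let $P(X):=\langle X,\mathsf O(X)\rangle$. If $X\neq0$ has rank at most $r$, then:

- (a) $\|\mathsf O(X)\|_{\rm op}\le2$ and $\|\mathsf O(X)\|\le2\rho$.
- (b) $P(X)\ge\frac12\|X\|$ and $P(X)\ge\frac14\sqrt{\kappa/r}\,\|X\|_*$.
- (c) $\|\mathsf O(X)\|^2\le2KP(X)/\|X\|$.
- (d) $P(X)\gtrsim\|\mathsf O(X)\|\max\{\|X\|_*/\sqrt r,\ \|X\|/\sqrt\kappa\}$.

*Proof.* By homogeneity, take $\|X\|=1$, with singular values $x_1,\dots,x_r$. Parts (a) and (c) follow from $0\le\phi(x)\le2\min\{Kx,1\}$.

For (b), let $S=\sum_ix_i\min\{\kappa x_i,1\}$. Then $S\ge\sum_i x_i^2=1$ and $P\ge S/2$. Splitting at $x_i=1/\kappa$ and applying Cauchy–Schwarz gives

$$
\sum_ix_i\le S+\sqrt{rS/\kappa}\le2S\sqrt{r/\kappa}.
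$$

For (d), the case $K=\infty$ follows from (a) and (b). Otherwise let $\psi_i=\min\{Kx_i,1\}$, so that $\psi$ is the projection of $Kx$ onto $[0,1]^r$. The vector $(\|\psi\|/\sqrt r)\mathbf 1$ lies in this cube and has the same norm as $\psi$. Hence $\langle x,\psi\rangle\ge\|\psi\|\sum_ix_i/\sqrt r$, which is the first bound. It implies the second when $\kappa=r$. When $\kappa=K$, parts (b) and (c) give $\|\mathsf O(X)\|^2\le4KP^2$. ∎

Put $P_t=P(C_t)$, $\Xi_t=\widetilde G_t-G_t$, $D_t=M_{t-1}-G_t$ and $E_t=C_t-G_t$. Let $\gamma=1-\beta^2$ with Nesterov momentum and $\gamma=\alpha$ without it. Then $\alpha\le\gamma\le\min\{1,2\alpha\}$, and

$$
M_t-M_{t-1}=\alpha(\Xi_t-D_t),\qquad C_t-M_{t-1}=\gamma(\Xi_t-D_t),\qquad E_t=(1-\gamma)D_t+\gamma\Xi_t. \tag{3}
$$

Define also

$$
Z_0=-G_0,\qquad Z_{t+1}=\beta Z_t+\alpha\Xi_t,\qquad N_t=(1-\gamma)Z_t+\gamma\Xi_t,\qquad\delta=3L\eta\rho/\alpha .
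$$

**Lemma A.3.** Under (2), for $t<T$ we have $\|G_{t+1}-G_t\|\le\alpha\delta$, $\|D_t\|\le\|Z_t\|+\delta$ and $\|E_t\|\le\|N_t\|+\delta$. Moreover,

$$
\frac{f(W_t)-f(W_{t+1})}\eta\ge\frac78P_t-\langle E_t,O_t\rangle-\|E_t\|-L\eta(\|O_t\|^2+1). \tag{4}
$$

*Proof.* Condition (2) gives $\eta\lambda\le1$. Hence $\|W_t\|\le\|W_0\|+2\eta\rho t$ and $\lambda\|W_t\|\le1/16$. Each step has length at most $3\eta\rho$, which gives the first bound. The next two follow from

$$
D_{t+1}-Z_{t+1}=\beta(D_t-Z_t)+G_t-G_{t+1},\qquad D_0=Z_0.
$$

For (4), use the descent inequality for smooth functions, $G_t=C_t-E_t$, and

$$
|\lambda\langle G_t,W_t\rangle|\le(\|C_t\|+\|E_t\|)/16\le P_t/8+\|E_t\|.\qquad∎
$$

**Lemma A.4.** Let $v_t\ge0$ be determined by the samples before step $t$, with $v_{t+1}\le(1+\alpha/2)v_t$. Then

$$
\mathbb E\sum_{t<T}v_t\big(\|Z_t\|^2+\|N_t\|^2\big)\lesssim\frac{v_0L\Delta}\alpha+\alpha\sigma_b^2\,\mathbb E\sum_{t<T}v_t .
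$$

*Proof.* Since $\mathbb E_t\Xi_t=0$ and $\mathbb E_t\|\Xi_t\|^2\le\sigma_b^2$,

$$
\mathbb E_t\big[v_{t+1}\|Z_{t+1}\|^2\big]\le(1+\tfrac\alpha2)v_t\big(\beta^2\|Z_t\|^2+\alpha^2\sigma_b^2\big)\le(1-\tfrac\alpha2)v_t\|Z_t\|^2+\tfrac32\alpha^2\sigma_b^2v_t .
$$

Sum over $t$. Then use $\|G_0\|^2\le2L\Delta$ and $\mathbb E_t\|N_t\|^2\le\|Z_t\|^2+2\alpha\sigma_b^2$. ∎

## B Proofs of the Convergence Bounds

In this appendix, $A$ is a sufficiently large absolute constant. Given a norm $\|\cdot\|_\diamond$ and a level $\epsilon$, let $\tau$ be the first $t$ with $\|G_t\|_\diamond\le\epsilon$, capped at $T$. The event $\{t<\tau\}$ is determined before step $t$, and

$$
\min_{t<T}\|G_t\|_\diamond\le\epsilon+\frac1T\sum_{t<\tau}\|G_t\|_\diamond. \tag{5}
$$

### B.1 Proof of Theorem 3.1

Use the nuclear norm and $\epsilon=A\sqrt r(\sqrt\alpha\,\sigma_b+\delta)$. Let $a_t=\|G_t\|_*/\sqrt r\le\|G_t\|$. Set $v_t=0$ for $t\ge\tau$, and

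$$
v_t=\max\Big\{\frac{\sqrt\kappa}{a_t},\ \min\Big\{\frac K{\|G_t\|},\frac{\sqrt r}{a_t}\Big\}\Big\}\qquad(t<\tau).
$$

Fix $t<\tau$ and drop the index. Note that $\sqrt\kappa\le va\le\rho$. We claim that

$$
va^2\lesssim P+v\|E\|^2,\qquad \|O\|^2+1\lesssim vP+v^2\|E\|^2. \tag{6}
$$

The first inequality is immediate if $\|E\|>a/4$. Otherwise, since $E$ has rank at most $2r$, we have $\|C\|_*\ge\sqrt r\,a/2$ and $\|C\|\le2\|G\|$. Lemma A.2(b) gives $P\gtrsim\sqrt\kappa\,a$. The singular values of $C$ that are at least $a/(4\sqrt r)$ sum to at least $\sqrt r\,a/4$. Each is mapped to a value $\gtrsim\min\{1,Ka/(\sqrt r\|G\|)\}$. Hence also $P\gtrsim\min\{\sqrt r\,a,Ka^2/\|G\|\}$, which proves the first inequality.

Multiplying it by $v$ shows that the right side of the second inequality dominates $v^2a^2\ge1$. If $v\ge\sqrt r/a$, it therefore dominates $\|O\|^2\le4r$ as well. Otherwise $v\ge K/\|G\|$, and there are two cases.

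- If $\|C\|\ge\|G\|/2$, Lemma A.2(c) gives $\|O\|^2\le4vP$.
- If not, then $\|E\|\ge\|G\|/2$ and $\|O\|\le2K\le4v\|E\|$.

This proves (6).

By (6) and Young's inequality, $\|E\|(\|O\|+1)\le P/4+O(v\|E\|^2)$. Also $L\eta v\le L\eta\rho/a\le\alpha/A$. Thus (4) and (6) give, for an absolute $c>0$,

$$
\frac{f(W_t)-f(W_{t+1})}\eta\ge c\,v_ta_t^2-O(v_t\|E_t\|^2)\qquad(t<\tau). \tag{7}
$$

Before $\tau$, both $a_t$ and $\|G_t\|$ exceed $A\delta$ and change by at most $\sqrt2\alpha\delta$ per step. Hence $v_{t+1}\le(1+\alpha/2)v_t$. Lemmas A.3 and A.4, together with $v_0\le\alpha/(L\eta)$, yield

$$
\mathbb E\sum_{t<\tau}v_t\|E_t\|^2\lesssim\frac\Delta\eta+\frac1{A^2}\,\mathbb E\sum_{t<\tau}v_ta_t^2 .
$$

Sum (7) and absorb the last term. This gives

$$
\sqrt{\kappa/r}\ \mathbb E\sum_{t<\tau}\|G_t\|_*\le\mathbb E\sum_{t<\tau}v_ta_t^2\lesssim\Delta/\eta .
$$

Now apply (5). ∎

### B.2 A potential for the Newton–Schulz map

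**Lemma B.1.** Let $K<\infty$ and $\epsilon>0$. There is a function $V\ge0$ on $\mathbb R^{m\times n}$ with $V(0)=0$ whose gradient is $O(K/\epsilon)$-Lipschitz. For $X$ of rank at most $r$, it satisfies $\|\nabla V(X)\|\lesssim\rho$ and

$$
\|\mathsf O(X)-\nabla V(X)\|\le3P(X)/\|X\|\qquad\text{if }\|X\|\ge\epsilon/2 .
$$

*Proof.* Extend $\phi$ to an odd $2K$-Lipschitz function on $\mathbb R$. Let $\Phi(x)=\int_0^x\phi$ and $\Psi(Y)=\sum_i\Phi(s_i(Y))$. The gradient $\nabla\Psi(Y)$ is obtained by applying $\phi$ to the singular values of $Y$.

This gradient is $2K$-Lipschitz. Indeed, symmetric matrices $S,S'$ with eigenpairs $(\ell_i,u_i)$ and $(\ell_j',u_j')$ satisfy

$$
\|\phi(S)-\phi(S')\|^2=\sum_{i,j}\big(\phi(\ell_i)-\phi(\ell_j')\big)^2\langle u_i,u_j'\rangle^2\le4K^2\|S-S'\|^2,
$$

and we apply this to the dilations $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$.

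Write $\hat X=X/\|X\|$ and $V_0(X)=\|X\|\Psi(\hat X)$. Differentiation gives

$$
\nabla V_0(X)=\mathsf O(X)-Q(\hat X)\hat X,\qquad Q(Y):=\langle\nabla\Psi(Y),Y\rangle-\Psi(Y).
$$

Assumption 2.3 implies $0\le\Phi(x)\le4x\phi(x)$ on $[0,1]$. Therefore $0\le\Psi(\hat X)\le4P(X)/\|X\|$ and $|Q(\hat X)|\le3P(X)/\|X\|$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. Put $V(X)=\zeta(\|X\|/\epsilon)V_0(X)$, so that

$$
\nabla V(X)=\zeta(\|X\|/\epsilon)\nabla V_0(X)+\epsilon^{-1}\zeta'(\|X\|/\epsilon)\Psi(\hat X)X .
$$

On the unit ball, $\Psi$, $\nabla\Psi$ and $Q$ are bounded by $O(K)$ and are $O(K)$-Lipschitz. The map $X\mapsto\hat X$ is $O(1/\epsilon)$-Lipschitz on $\{\|X\|\ge\epsilon/4\}$. This gives the Lipschitz bound. The bound $\|\nabla V(X)\|\lesssim\rho$ follows from $P(X)/\|X\|\le\|\mathsf O(X)\|\le2\rho$. ∎

### B.3 Proof of Theorem 3.2

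If $K\alpha>r$, then $\kappa=r$, and the claim follows from Theorem 3.1. Assume therefore that $K\alpha\le r$, so that $K\alpha\le\rho^2$. Use the Frobenius norm and

$$
\epsilon=A\big(\sqrt{K\alpha}\,\sigma_b+(1+\sqrt{K\alpha})\delta\big).
$$

Then $\delta\le\epsilon/A$ and $L\eta K\le\sqrt{K\alpha}\,\delta\le\epsilon/A$. Take $V$ from Lemma B.1, and let $H\lesssim K/\epsilon$ be the Lipschitz constant of $\nabla V$.

*Step 1: replacing the update by the gradient of the potential.* We claim that, for $t<\tau$,

$$
\frac{f(W_t)-f(W_{t+1})}\eta\ge\frac{\|G_t\|}8-\langle E_t,\nabla V(C_t)\rangle-O\Big(\frac{\rho\|N_t\|^2}\epsilon\Big). \tag{8}
$$

Let $\theta=1/100$ and $A\ge100$. Suppose first that $\|N_t\|\le\theta\|G_t\|$. Then $\|C_t\|\ge\|G_t\|/2\ge\epsilon/2$ and $\|E_t\|\le4\theta\|C_t\|$. Lemmas A.2 and B.1 give

$$
|\langle E_t,O_t-\nabla V(C_t)\rangle|\le12\theta P_t,\qquad\|E_t\|\le8\theta P_t,\qquad L\eta(\|O_t\|^2+1)\le8\theta P_t .
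$$

Since $(7/8-28\theta)P_t\ge P_t/2\ge\|G_t\|/8$, inequality (4) implies (8).

Suppose instead that $\|N_t\|>\theta\|G_t\|$. Then $\epsilon$, $\|G_t\|$, $\|E_t\|$ and $L\eta\rho$ are all $O(\|N_t\|)$. The three quantities just estimated, and $\|G_t\|$ itself, are therefore $\lesssim\rho\|N_t\|\lesssim\rho\|N_t\|^2/\epsilon$. Since $P_t\ge0$, (8) again follows.

*Step 2: telescoping.* By (3), both $\mathbb E_t\|\Xi_t-D_t\|^2$ and $\mathbb E_t\|E_t\|^2$ are at most $B_t:=\|D_t\|^2+\sigma_b^2$. Smoothness of $V$, (3) and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E_tV(M_t)&\le V(M_{t-1})-\alpha\langle\nabla V(M_{t-1}),D_t\rangle+\tfrac12H\alpha^2B_t,\\
\mathbb E_t\langle\nabla V(C_t),E_t\rangle&\le(1-\gamma)\langle\nabla V(M_{t-1}),D_t\rangle+H\gamma B_t .
\end{aligned}
$$

Combining them,

$$
\mathbb E_t\langle\nabla V(C_t),E_t\rangle\le\frac{1-\gamma}\alpha\big(V(M_{t-1})-\mathbb E_tV(M_t)\big)+3H\alpha B_t .
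$$

Multiply by $\mathbf 1_{\{t<\tau\}}$, take expectations and sum. The first term telescopes to a nonpositive quantity, because $V(M_{-1})=0$ and $V\ge0$.

*Step 3: summation.* Steps 1 and 2, followed by Lemma A.4 with $v_t=\mathbf 1_{\{t<\tau\}}$, give

$$
\begin{aligned}
\mathbb E\sum_{t<\tau}\|G_t\|&\lesssim\frac\Delta\eta+\frac1\epsilon\,\mathbb E\sum_{t<\tau}\Big(K\alpha\big(\|Z_t\|^2+\delta^2+\sigma_b^2\big)+\rho\|N_t\|^2\Big)\\
&\lesssim\frac\Delta\eta+\frac{(K+\rho/\alpha)L\Delta}\epsilon+\frac{K\alpha(\delta^2+\sigma_b^2)}\epsilon\,\mathbb E\tau .
\end{aligned}
$$

Here we used $\rho\le K$. The middle term is at most $\Delta/\eta$. The last is at most $A^{-2}\epsilon\,\mathbb E\tau\le A^{-2}\,\mathbb E\sum_{t<\tau}\|G_t\|$, so it can be absorbed. Now apply (5). ∎

### B.4 Proof of Proposition 3.1

Let $\|X\|_\diamond=\max\{\|X\|_*,\sqrt{r/\kappa}\,\|X\|\}$. In both cases the direction $O_t$ actually used satisfies $\|O_t\|\le2\sqrt r$ and $\langle C_t,O_t\rangle\gtrsim\|C_t\|_\diamond$, by Lemma A.2(b) or (d). Since $\|E_t\|_\diamond\le\sqrt{2r}\|E_t\|$, smoothness gives, for an absolute $c>0$,

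$$
c\|G_t\|_\diamond\le\frac{f(W_t)-f(W_{t+1})}\eta+O\big(\sqrt r\,\|E_t\|+Lr\eta\big).
$$

As in Lemma A.3, $\|E_t\|\le\|N_t\|+2L\eta\sqrt r/\alpha$. The recursion for $Z_t$ gives $\mathbb E\|N_t\|\le\beta^t\|G_0\|+2\sqrt\alpha\,\sigma_b$. Averaging over $t$ proves the claim. ∎

## C Proof of Theorem 4.1

Throughout, $W_0=0$ and $\ell=L/8$. Matrices are padded with zeros when necessary. Statements about successful triples assume the corresponding restriction on $\epsilon$ in Theorem 4.1. The constant $c_0$ is chosen after all other constants.

### C.1 Realizing prescribed gradients

We use the following extension theorem of Azagra, Le Gruyer and Mudarra (2018). Let values $F$ and gradients $\Gamma$ be given on a subset $\mathcal E$ of a Hilbert space. Suppose that, for all $X,Y\in\mathcal E$,

$$
F(Y)-F(X)\le\tfrac12\langle\Gamma(X)+\Gamma(Y),Y-X\rangle+\tfrac L4\|X-Y\|^2-\tfrac1{4L}\|\Gamma(X)-\Gamma(Y)\|^2. \tag{9}
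$$

Define

$$
u(W)=\inf_{X\in\mathcal E}\big\{F(X)+\langle\Gamma(X),W-X\rangle+\tfrac L2\|W-X\|^2\big\}.
$$

Then $f=\operatorname{conv}(u+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$, where $\operatorname{conv}$ is the convex envelope, is $L$-smooth and satisfies $f=F$ and $\nabla f=\Gamma$ on $\mathcal E$.

**Lemma C.1.** Suppose $0\in\mathcal E$ and $F(0)=0$. Suppose that on $\mathcal E$ we have $F\ge-\Delta/2$, $\|\Gamma\|^2\le L\Delta$, and

$$
\|\Gamma(X)-\Gamma(Y)\|\le\ell\|X-Y\|,\qquad|F(Y)-F(X)-\langle\Gamma(X),Y-X\rangle|\le\ell\|X-Y\|^2 .
$$

Then some $f$ satisfying Assumption 2.1 has gradient $\Gamma$ on $\mathcal E$.

*Proof.* Condition (9) holds because $3\ell/2\le L/4-\ell^2/(4L)$. Moreover, $u\ge\inf_{\mathcal E}(F-\|\Gamma\|^2/(2L))\ge-\Delta$. Thus $\frac L2\|\cdot\|^2-\Delta$ is a convex minorant of $u+\frac L2\|\cdot\|^2$, and $f\ge-\Delta$. ∎

**Lemma C.2.** Feed Algorithm 1 a prescribed sequence $\widetilde G_t=G_t$ with $\|G_t\|^2\le L\Delta$. Suppose that, for some $v,B>0$ and all $s,t$,

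$$
v|t-s|\le\|W_t-W_s\|\le Bv|t-s|,\qquad\|G_{t+1}-G_t\|\le\frac{\ell v}{2B}.
$$

Put $F_t=\sum_{s<t}\big(\frac12\ell v^2-\eta\langle G_s,O_s\rangle\big)$. If $F_t\ge-\Delta/2$ for all $t<T$, then on some noiseless problem Muon has $\nabla f(W_t)=G_t$ for all $t<T$.

*Proof.* For $j=|t-s|\ge1$,

$$
|F_t-F_s-\langle G_s,W_t-W_s\rangle|\le\tfrac12j\ell v^2+j^2\frac{\ell v}{2B}Bv\le\ell\|W_t-W_s\|^2 .
$$

Also $\|G_t-G_s\|\le\ell\|W_t-W_s\|$. Apply Lemma C.1. By induction, Muon on the resulting loss follows the prescribed path. ∎

### C.2 Constant gradients

**Lemma C.3.** A triple that is successful in the nuclear norm satisfies

$$
T\gtrsim\sqrt{\frac r\kappa}\,\frac\Delta{\eta\epsilon},\qquad L\eta\rho\sqrt r\lesssim\epsilon. \tag{10}
$$

A triple that is successful in the Frobenius norm satisfies

$$
T\gtrsim\frac\Delta{\eta\epsilon},\qquad L\eta\kappa\lesssim\epsilon. \tag{11}
$$

*Proof.* Prescribe $G_t=G$, with norm at least $\epsilon$. Then $O_t=\mathsf O(G)$, and Lemma C.2 applies with $v=\eta\|\mathsf O(G)\|$ and $B=1$. Success forces both $T\eta P(G)>\Delta/2$ and $\ell\eta\|\mathsf O(G)\|^2<2P(G)$. We use three choices of $G$.

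- $G=\epsilon\operatorname{diag}(\sqrt{\kappa/r},\,r^{-1}I_{r-1})$ has $\|G\|_*\ge\epsilon$ and $P(G)\lesssim\epsilon\sqrt{\kappa/r}$. This gives the first part of (10).
- $G=(\epsilon/r)I_r$ has $P(G)\asymp\epsilon\rho/\sqrt r$ and $\|\mathsf O(G)\|\asymp\rho$. This gives the second part.
- $G=\epsilon\operatorname{diag}(1,\kappa^{-1}I_{\lceil\kappa/2\rceil})$ has $\|G\|\ge\epsilon$, $P(G)\le4\epsilon$ and $\|\mathsf O(G)\|^2\gtrsim\kappa$. This gives (11). ∎

### C.3 Two obstructions caused by noise

Both constructions use $q$ columns with gradient of size about $g>0$, on which noise makes Muon move uphill. One further column has constant gradient $z\ge0$; it is omitted if $z=0$. The total number of columns is at most $r$.

Write $\omega=\min\{1,K/\sqrt q\}$. Any $q$ equal singular values are each mapped by $\mathsf O$ to at most $2\omega$.

**Lemma C.4.** There is an absolute $c_1>0$ with the following property. Suppose

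$$
4qg^2\le c_1\alpha\sigma_b^2,\qquad z\le\min\{Kg,\ q\omega g/64\},\qquad z^2+qg^2\le L\Delta .
$$

Then on some problem, with probability at least $3/4$, $\nabla f(W_t)=\operatorname{diag}(z,gI_q)$ for all $t$.

*Proof.* Let $F$ be the linear function with this gradient, and let $p=c_1\alpha/b$. A sample returns $\operatorname{diag}(z,g(2X/p-1)I_q)$, where $X$ is Bernoulli with mean $p$. This is unbiased and has variance at most $4qg^2/p\le\sigma^2$. Call a sample with $X=1$ a spike.

We have $C_t=\sum_{j\le t}u_j\widetilde G_{t-j}$, where $u_0=\gamma$ and $u_j=(1-\gamma)\alpha\beta^{j-1}$ for $j\ge1$. Thus

$$
C_t=\operatorname{diag}\big(w_tz,\ g(S_t-w_t)I_q\big),\qquad w_t=\sum_{j\le t}u_j\ge1-\beta^{t+1},
$$

where each spike of age $j$ contributes $2u_j/(c_1\alpha)$ to $S_t$. Call step $t$ bad if $S_t>w_t/2$.

Let $n_t$ count the spikes before step $t$. The averages $n_t/t$ form a nonnegative reverse martingale with mean $c_1\alpha$. By the maximal inequality, with probability at least $3/4$ we have $n_t<4c_1\alpha t$ for all $t\ge1$. We work on this event and take $c_1\le1/4$.

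There is then no spike before step $\lfloor1/\alpha\rfloor$, and $w_t\ge1/2$ from that step on. Every bad step therefore has $2\sqrt{S_t}>1$. The square root is subadditive, and $\sum_j\sqrt{u_j}\le4/\sqrt\alpha$. So the number of bad steps before $t$ is

$$
\lesssim\frac{n_t}{\sqrt{c_1}\,\alpha}\lesssim\sqrt{c_1}\,t .
$$

Choose $c_1$ so that this number is at most $t/32$.

At a step that is not bad, the $q$ entries of $C_t$ are negative and have normalized magnitude at least $g/(2z+2\sqrt q\,g)$. Since $z\le Kg$, they raise $F$ by at least $\eta q\omega g/8$. At a bad step they lower $F$ by at most $2\eta q\omega g$. The remaining column lowers $F$ by at most $2\eta z\le\eta q\omega g/32$ per step. Since $\frac{31}{256}>\frac1{16}+\frac1{32}$, we obtain $F(W_t)\ge0$ for all $t$.

Apply Lemma C.1 on $\{F\ge0\}$ and keep the same additive noise. On the event above, the trajectory is unchanged. ∎

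Lemma C.4 rules out short momentum. The next lemma applies however long the momentum is. Noise pushes fresh coordinates uphill, and the loss brings them to rest there.

**Lemma C.5.** There is an absolute $c_2>0$ with the following property. Suppose $\alpha\le h\le1/10$ and

$$
\begin{gathered}
qg^2\le h\sigma_b^2,\qquad hg\le c_2L\eta\omega,\qquad z\le\min\{K\alpha g/h,\ c_2q\omega g\},\\
q\eta\omega g/h\le c_2\Delta,\qquad z^2+qg^2\le c_2L\Delta .
\end{gathered}
$$

Then for every $T$ there is a problem on which, with probability at least $1/2$, the following holds for all $t<T$. The gradient $\nabla f(W_t)$ has orthogonal columns, one of norm $z$ and $q$ of norm at least $c_2g$.

*Proof.* The columns use disjoint sets of rows. The $q$ columns carry identical functions and identical noise, so we describe one of them. It has one *starter* coordinate and, for each $t<T$, a pool of $Tb^2$ coordinates.

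*Noise.* At step $t$, each sample adds $\pm g\sqrt{b/h}$, with a fair sign, to a uniformly chosen coordinate of pool $t$. The total variance is $qg^2b/h\le\sigma^2$. With probability at least $1/2$, no coordinate is ever chosen twice. We work on this event. Each batch then gives $b$ coordinates a kick of size $\nu=g/\sqrt{bh}$.

*Prescribed momenta.* Let $\theta=\beta(1-h)\in[1-2h,1-h]$ and $J=\lceil1/h\rceil$. For $\mu_0>0$ and $h'\in[h,3h]$, define the profile

$$
\mu_j=\mu_0(1+h'j)\theta^j\quad(j\ge-1),\qquad\Gamma_j=\frac{\mu_j-\beta\mu_{j-1}}\alpha=\frac{\mu_0(h'-h-hh'j)\theta^j}{\alpha(1-h)}\quad(j\ge0).
$$

Thus the partial derivatives $\Gamma_j$ produce the momenta $\mu_j$. The formula shows that $\Gamma_j\le0$ for $j\ge J$, that $|\Gamma_j|\lesssim h\mu_0/\alpha$, and that

$$
|\Gamma_{j+1}-\Gamma_j|\lesssim h^2\mu_j/\alpha. \tag{12}
$$

A positively kicked coordinate follows this profile with $\mu_0=\alpha\nu$ and $h'=h$, where $j\ge0$ is the time since the kick. Here $\Gamma_0=0$, the kick supplies $\mu_0$, and all $\Gamma_j\le0$. A negatively kicked coordinate follows the mirror image.

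The starter has derivative $g$ and momentum $g(1-\beta^{t+1})$ at times $t\le J$. At time $J+j$ it follows the profile with

$$
\mu_0=g(1-\beta^{J+1})\asymp\frac{\alpha g}h,\qquad h'=1-\theta\,\frac{1-\beta^J}{1-\beta^{J+1}} .
$$

The last fraction lies in $[1-h,1]$, so $h'\in[h,3h]$. This choice makes $\mu_{-1}$ equal to the momentum at time $J-1$. Hence $\Gamma_0=g$, and the two descriptions agree at time $J$.

*Motion.* The matrix $C_t$ equals $M_t$ or $M_t+\beta(M_t-M_{t-1})$. In either case, each entry of $C_t$ is between $1/2$ and $2$ times the corresponding momentum. The column norm $s_t$ of $C_t$ does not depend on the signs or locations of the kicks. Summing the squared profiles gives $0<s_t\lesssim\alpha g/h$. Hence $\|C_t\|\lesssim(K+\sqrt q)\alpha g/h$. Each coordinate moves by $-\eta_t$ times its entry of $C_t$, where

$$
\eta_t=\frac{\eta\,\phi(s_t/\|C_t\|)}{s_t}\ge\frac\eta2\min\Big\{\frac K{\|C_t\|},\frac1{s_t}\Big\}\gtrsim\frac{\eta\omega h}{\alpha g}. \tag{13}
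$$

In particular, the starter and the kicked coordinates move strictly monotonically, along paths that are deterministic up to sign.

*The loss.* Define the derivative of each coordinate's function by linear interpolation of the prescribed derivatives at the prescribed positions. For pool coordinates, extend it to an odd function; unkicked coordinates then stay at zero. Beyond the outermost positions, keep the derivative constant. By (12) and (13), its slope is $\lesssim hg/(\eta\omega)\le c_2L$.

Let $F$ be the sum of these functions and the linear term of slope $z$, with $F(0)=0$. For small $c_2$, $F$ is $\ell$-smooth. The oracle reads $t$ from the position of the first starter, and adds no noise if that position is not a prescribed one. By induction, Muon follows the prescribed path.

*Gradient size.* The starter has derivative $O(g)$, equal to $g$ for $t\le J$. The kicked coordinates contribute $b\sum_{j\le t}\Gamma_j^2$ to the squared column norm. This is always $\lesssim b\nu^2h=g^2$, and it is $\asymp g^2$ once $t\ge J$. Each of the $q$ columns therefore has gradient norm $\asymp g$.

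*Function values.* A kicked coordinate never lowers $F$. During the first $2J$ steps, the starters and the linear term lower $F$ by $O(q\eta\omega g/h)$ in total. For small $c_2$, this is at most $\Delta/2$.

From step $2J$ on, the starters no longer lower $F$. At each such step, at least $qbJ$ kicked coordinates have age in $[J,2J]$. Each raises $F$ by $\gtrsim(\nu h)(\eta_t\alpha\nu)$. By (13), their total gain is $\gtrsim q\eta\omega g$. For small $c_2$, this exceeds the decrease of at most $2\eta z$ from the linear term.

Thus $F(W_t)\ge-\Delta/2$ for all $t<T$. Apply Lemma C.1 to the set of iterates arising on our event, and keep the same noise. ∎

### C.4 An obstruction caused by long momentum

**Lemma C.6.** A triple that is successful in the Frobenius norm satisfies $T\gtrsim\rho L\Delta/(\alpha\epsilon^2)$.

*Proof.* Let $J=\lceil A\epsilon/(L\eta\rho)\rceil$, where $A$ is a large constant. By (11) and $\rho\le\kappa$, we have $J\gtrsim A$ and $J\asymp A\epsilon/(L\eta\rho)$. Let $c$ be a small constant. If $\alpha J\ge c$, then $\eta\lesssim\alpha\epsilon/(L\rho)$, and (11) proves the claim. Assume from now on that $\alpha J<c$.

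*The path.* Let $q=\lceil\rho^2/2\rceil\le\min\{r-1,\kappa^2\}$. Consider

$$
Y(s)=\operatorname{diag}\Big(a(s)\begin{pmatrix}\cos s\\ \sin s\end{pmatrix},\ \frac{y(s)}\kappa I_q\Big),
$$

whose first block is a single column. The functions $a,y$ are fixed and smooth, are positive for $s>0$, and satisfy $a(s)=y(s)=s$ near zero. Their behavior for $s\ge1$ depends on a large constant $A_1$.

- **Case I: $q<A_1\kappa$.** Take $a=y=1$.
- **Case II: $q\ge A_1\kappa$.** Take $a\in[1,48]$ and $y\in[1,2]$, both of period one. In each period, $y$ rises once from 1 to 2, falls back once, and is otherwise constant. We require $a=48$ on a neighborhood of the rise and $a=1$ on a neighborhood of the fall.

In both cases $Y$, $Y'$ and $Y''$ have norm $O(1)$, and $\|Y'\|^2\ge a^2+(a')^2\gtrsim1$. Prescribe

$$
M_t=\mu Y\Big(\frac{t+1}J\Big),\qquad\mu=A_2\alpha J\epsilon,\qquad G_t=M_{t-1}+\frac{M_t-M_{t-1}}\alpha .
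$$

This is consistent with $M_{-1}=0$ and the momentum recursion. The constants $A_1,A_2$ depend only on $a,y$, and are chosen before $A$ and $c$. Taylor's theorem gives

$$
\epsilon\le\|G_t\|\lesssim\epsilon,\qquad\|G_{t+1}-G_t\|\lesssim\epsilon/J\le L\eta\rho/A .
$$

The first block of $C_t$ has norm $\mu\tilde a_t$, and the second block is $(\mu\tilde y_t/\kappa)I_q$. Here $\tilde a_t$ and $\tilde y_t$ are within $O(1/J)$ of $a(s)$ and $y(s)$ at $s=(t+1)/J$. Near zero, $s\le\tilde y_t\le2s$ and $\tilde a_t\lesssim s$. Thus $\tilde y_t>0$ and $\tilde a_t\lesssim\tilde y_t$ for all $t$. The normalized singular value of the second block is

$$
x_t=\frac{\tilde y_t/\kappa}{\sqrt{\tilde a_t^2+q\tilde y_t^2/\kappa^2}}\gtrsim\frac1\kappa,\qquad\text{so}\quad\phi(x_t)\gtrsim1 .
$$

The second block of $W_t$ therefore moves in a fixed direction by $\gtrsim\eta\rho$ per step. The whole step has length at most $2\eta\rho$. For large $A$, Lemma C.2 applies with $v\asymp\eta\rho$ and $B\asymp1$.

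It remains to bound the values $F_t$ of that lemma. Any $J$ consecutive steps lower $F_t$ by at most $O(J\eta\rho\epsilon)=O(A\epsilon^2/L)\le\Delta/8$.

*Case I.* Let $t\ge J$. Then $\langle M_{t-1},O_t\rangle\le2\|M_{t-1}\|_*\lesssim\mu$. The increment $M_t-M_{t-1}$ lies in the first block and has length at most $\mu/J$. Its angle with the first block of $C_t$ is $\pi/2+O(1/J)$. Hence

$$
\frac\eta\alpha\langle M_t-M_{t-1},O_t\rangle\lesssim\frac{\eta\epsilon}J\le\frac{L\eta^2\rho}A ,
$$

and for large $A$ the left side is at most $\frac12\ell v^2$. Therefore $F_t\ge-\Delta/8-O(t\eta\mu)$. Since $\eta\mu\lesssim\alpha\epsilon^2/(L\rho)$, Lemma C.2 gives the claimed bound on $T$.

*Case II.* Here $\kappa=K$, because $q<r$. On steps where $y$ rises, $Kx_t\le3/48$, so $\phi(x_t)\le1/8$. On steps where $y$ falls, $Kx_t\ge1/2$, so $\phi(x_t)\ge1/4$. Summing over the $J$ steps of one period,

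$$
\frac\alpha\mu\sum_t\langle G_t,O_t\rangle\le\frac qK\Big(\frac18-\frac14\Big)+O(1)+O\Big(\alpha J\,\frac qK\Big).
$$

The three terms come from the increments of the second block, the increments of the first block, and $M_{t-1}$, respectively. For large $A_1$ and small $c$, the right side is negative. Hence $F_t\ge-\Delta/4$ for all $t$. By Lemma C.2 the triple is not successful, so this case cannot occur. ∎

### C.5 Proof of Theorem 4.1(i)

*Upper bound.* For a small constant $c$, take

$$
\alpha=\min\Big\{1,\frac{c^2\epsilon^2}{r\sigma_b^2}\Big\},\qquad\eta=\frac{c\alpha\epsilon}{L\rho\sqrt r},\qquad T=\Big\lceil\sqrt{\frac r\kappa}\,\frac\Delta{c\eta\epsilon}\Big\rceil .
$$

Theorem 3.1 and Markov's inequality show that this triple is successful.

*Lower bound.* Consider any successful triple. Lemma C.4 with $z=0$, $q=r$ and $g=\epsilon/r$ forces $\alpha\lesssim\epsilon^2/(r\sigma_b^2)$.

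Next consider Lemma C.5 with

$$
z=0,\qquad q=r,\qquad g=\frac\epsilon{c_2r},\qquad\omega=\frac\rho{\sqrt r},\qquad h=\frac{cL\eta\omega}g .
$$

By (10), a small constant $c\le c_2$ ensures $h\le1/10$. The two conditions involving $\Delta$ hold for small $c_0$. The conclusion of the lemma contradicts success, so one of the remaining hypotheses fails:

$$
h<\max\{\alpha,\ qg^2/\sigma_b^2\}\lesssim\epsilon^2/(r\sigma_b^2).
$$

Together with (10), this gives

$$
\eta\lesssim\frac\epsilon{L\rho\sqrt r}\min\Big\{1,\frac{\epsilon^2}{r\sigma_b^2}\Big\}. \tag{14}
$$

Substituting (14) into the first part of (10) proves the lower bound. ∎

### C.6 Proof of Theorem 4.1(ii)

Note that $\min\{K^2,K\sqrt r,r^2\}=\min\{K\rho,r^2\}$.

*Upper bound.* Let $b\le\sigma^2/\epsilon^2$. If $K\rho\ge r^2$, then $K\ge r$, and part (i) suffices because $T_b^{\rm F}\le T_b^{\rm nuc}$. Otherwise take

$$
\alpha=\frac{c^2\epsilon^2}{K\sigma_b^2}\le\frac1K,\qquad\eta=\frac{c\alpha\epsilon}{L\rho},\qquad T=\Big\lceil\frac\Delta{c\eta\epsilon}\Big\rceil ,
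$$

and apply Theorem 3.2 and Markov's inequality.

*Lower bound.* Consider any successful triple, at any batch size. Lemma C.4 with $z=\epsilon$, $q=\lceil\kappa/2\rceil$ and $g=64\epsilon/q$ forces

$$
\kappa\alpha\sigma_b^2\le A\epsilon^2 \tag{15}
$$

for an absolute constant $A$. We may assume $A\ge\max\{1,1/c_2\}$.

If $K\alpha\sigma_b^2\le A\epsilon^2$, then Lemma C.6 gives $bT\gtrsim K\rho L\Delta\sigma^2/\epsilon^4$, as required.

Otherwise (15) shows that $K>\kappa=r$. Set

$$
z=\epsilon,\qquad q=r-1,\qquad g=\frac{A\epsilon}q,\qquad\omega=1,\qquad h=\frac{qg^2}{\sigma_b^2}=\frac{A^2\epsilon^2}{q\sigma_b^2}.
$$

If $h>1/10$, then $b\gtrsim r\sigma^2/\epsilon^2$. Since (11) gives $T\gtrsim rL\Delta/\epsilon^2$, the claim follows.

Suppose finally that $h\le1/10$. We check the hypotheses of Lemma C.5.

- Inequality (15) gives $\alpha\le h$, and $qg^2=h\sigma_b^2$ by definition.
- The inequalities $K\alpha\sigma_b^2>A\epsilon^2$ and $A\ge1/c_2$ give both bounds on $z$.
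- We have $z^2+qg^2\lesssim\epsilon^2$, so $z^2+qg^2\le c_2L\Delta$ for small $c_0$.
- The triple is also successful in the nuclear norm at accuracy $\sqrt r\,\epsilon$. Thus (14) gives $\eta\lesssim\epsilon^3/(L\sqrt r\,\sigma_b^2)$. It follows that $q\eta g/h\lesssim\sqrt r\,\epsilon^2/L$, so $q\eta g/h\le c_2\Delta$ for small $c_0$.

The conclusion of Lemma C.5 contradicts success, so its only remaining hypothesis must fail. Therefore $L\eta\lesssim hg\asymp\epsilon^3/(r^2\sigma_b^2)$. By (11),

$$
bT\gtrsim\frac{r^2L\Delta\sigma^2}{\epsilon^4}.\qquad∎
$$
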